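# A Threshold for Credit Assignment in Adaptive Submodular Policy Optimization

Claude

*Autonomous unpublished manuscript*

**Keywords:** adaptive submodularity, policy gradients, credit assignment

## Summary

The policy gradient of Kveton et al. (2025) credits each action with only its own gain. It has $n$ terms at horizon $n$ and inherits the greedy guarantee $1-1/e$. We study the gradients with $O(n)$ terms that also credit the next few gains, with fixed non-negative weights. All results concern fixed points of tabular policies as the regularization vanishes.

## Contribution(s)

1. We show that no such rule beats $1-1/e$ as $n\to\infty$, and find the exact limiting ratio of every rule that is not on an explicit threshold (Theorems 3 and 5).
   **Context:** Kveton et al. (2025) analyze the rule with a single weight.
2. We show that the infimum of the long-horizon ratio over non-increasing rules, including those on the threshold, is exactly $1/(e+1)$ (Theorem 6).
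   **Context:** Prior analyses of truncated returns and limited foresight concern other models. See Section 6.

## Abstract

A credit rule rewards each action with its own gain plus a fixed non-negative combination of finitely many later gains. We study the worst-case approximation ratio of such rules in adaptive submodular maximization, at fixed points of tabular policy gradients, as the KL regularization vanishes and the horizon grows. The ratio is governed by an amplification factor $\alpha$, the value of a small linear program. If $\alpha<1$, the ratio is $1-1/e$. If $\alpha>1$, it drops to $1-e^{-1/\gamma}$, where $\gamma>1$ is given by a second linear program. Every non-increasing rule has $\alpha\le 1$ and ratio at least $1/(e+1)$. Long undiscounted windows show that this constant is optimal.

## 1 Introduction

Greedy choices are near optimal when rewards have diminishing returns. They attain a $1-1/e$ fraction of the optimum for monotone submodular functions (Nemhauser et al., 1978) and for their adaptive generalization (Golovin & Krause, 2011). Kveton et al. (2025) used this fact to simplify policy gradients. The exact gradient pairs each action with its own gain and all later gains, which takes $n(n+1)/2$ terms. Their algorithm KL-SubPO keeps $n$ of the terms, and its solution tends to the greedy policy as the regularization vanishes.

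The exact gradient targets the optimal policy, so one may hope to improve KL-SubPO by restoring some of the dropped terms. Truncated and discounted returns are the usual ways to do this. The difficulty is that each step then optimizes its own objective, given the behavior of later steps. The fixed points are equilibria of a game among the steps, and the greedy analysis does not apply to them.

We analyze this game for tabular policies, vanishing regularization, and long horizons. Our contributions are as follows:

1. We prove that no fixed rule improves on the ratio of KL-SubPO.
2. We compute the limiting ratio of every rule with amplification factor $\alpha\ne1$. It is discontinuous in the weights. For the weights $(1,1/2,b)$, it falls from $0.632$ to $0.426$ as $b$ crosses $3/4$.
3. We prove that all non-increasing rules attain $1/(e+1)\approx0.269$ in the limit, and that no larger constant holds for all of them.

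## 2 Background

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. We omit contexts, since our guarantees apply to each context separately.

### 2.1 Adaptive Submodularity

We use the model of Golovin & Krause (2011). There are finitely many actions, at least $n$, and finitely many observations. A random latent realization assigns an observation to each action. In step $t\in[n]$, the agent takes an unused action $a_t$ and sees its observation $y_t$. A *history* is a set of action-observation pairs that has positive probability, and $h_t$ is the history after $t$ steps.

The reward $r(h)$ is defined for histories of all sizes, with $r(\emptyset)=0$. The *gain* of an unused action is
$$\Delta(a\mid h)=\mathbb E[r(h\cup\{(a,y)\})\mid h]-r(h).$$
We assume that $\Delta(a\mid h)\ge\Delta(a\mid h')\ge0$ whenever $h\subseteq h'$. Let $g(h)=\max_a\Delta(a\mid h)$, or $0$ if no action is left. An action that attains $g(h)$ is *greedy*. Let $\Delta_t=\Delta(a_t\mid h_{t-1})$, with $\Delta_t=0$ for $t>n$. The value of policy $\pi$ is $V(\pi)=\mathbb E_\pi[r(h_n)]$, and the optimal value is $V^*>0$.

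### 2.2 KL-Regularized Policy Optimization

Given a reference policy $\pi_0$ and $\beta>0$, the regularized gain in step $t$ is
$$f_t(\theta)=\Delta_t-\beta\log\frac{\pi(a_t\mid h_{t-1};\theta)}{\pi_0(a_t\mid h_{t-1})}.$$
We assume that $\pi_0$ has full support and that $\pi(\cdot\mid\cdot;\theta)$ is a tabular softmax, with one parameter per history and action. In particular, the realizability assumption of Kveton et al. (2025) holds.

## 3 Algorithm

### 3.1 Credit Rules

A *credit rule* of length $k$ is a non-negative vector $w=(w_0,\dots,w_{k-1})$ with $w_0=1$. We set $w_i=0$ for $i\ge k$ and $W=\sum_iw_i$. The algorithm samples a trajectory from the current policy and moves $\theta$ in the direction
$$\sum_{t=1}^n(f_t(\theta)-\beta)\sum_{\ell=1}^t w_{t-\ell}\,\nabla\log\pi(a_\ell\mid h_{\ell-1};\theta).\tag{1}$$
This sum has at most $kn$ non-zero terms. Let $\mathbf 1_k$ be the rule with $k$ ones. Then $\mathbf 1_1$ is KL-SubPO and $\mathbf 1_n$ is the exact gradient.

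### 3.2 Fixed Points

The *credit* of action $a$ at a history $h$ of size $t-1$ is
$$C^\pi(h,a)=\mathbb E_\pi\Big[\sum_{i\ge0}w_i\Delta_{t+i}\,\Big|\,h_{t-1}=h,\ a_t=a\Big].$$

**Definition 1** (Equilibrium). *A policy $\pi$ is a $w$-equilibrium if, at every history $h$ with $|h|<n$, it is supported on maximizers of $C^\pi(h,\cdot)$. The ratio $\rho_n(w)$ is the infimum of $V(\pi)/V^*$ over all instances with horizon $n$ and all their $w$-equilibria.*

**Proposition 2.** *For each $\beta>0$, the expectation of (1) vanishes at exactly one policy $\pi_\beta$. Every limit point of $\pi_\beta$ as $\beta\to0$ is a $w$-equilibrium.*

Each upper bound on $\rho_n(w)$ below comes from instances in which *every* equilibrium is bad. So it applies to $\pi_\beta$ as $\beta\to0$ for every full-support reference policy.

## 4 Analysis

We first rule out any asymptotic improvement by rules of length $o(n)$.

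**Theorem 3.** *For every credit rule $w$ of length $k<n$,*
$$\rho_n(w)\le\frac{1-(1-1/n)^n}{1-k/n}.$$

*Proof Sketch.* A good action looks exactly like a decoy for its first $k$ uses. See Appendix A.4. □

It remains to determine how much a rule can lose.

### 4.1 Amplification Factor

Suppose that the agent acts greedily, and that $i$ steps later it gives up a fraction $d_i$ of the best gain. For $d\in[0,1]^{k-1}$, with $d_i=0$ for $i\notin[k-1]$, let
$$L_t(d)=\sum_{i\ge0}w_i\,d_{t+i}.$$
Then $L_0(d)$ is the credit lost by the greedy step, and $L_t(d)$ is the credit lost $t$ steps later. For $D\ge0$, let
$$\Phi(D)=\max\{L_0(d):d\in[0,1]^{k-1},\ L_t(d)\le D\text{ for all }t\in[k-1]\}.\tag{2}$$

**Definition 4** (Amplification Factor). *The amplification factor of $w$ is $\alpha=\Phi(1)$. We also define*
$$D^*=\max\{D\ge0:\Phi(D)\ge D\},\qquad\gamma=\frac{W}{W-D^*}.$$

Both $\alpha$ and $D^*$ are values of linear programs with at most $k$ variables. The function $\Phi$ is concave, non-decreasing, and at most $W-1$. Since $L_t(d)\ge d_t$, the constraints $d_t\le1$ are redundant for $D\le1$. Thus $\Phi(D)=\alpha D$ on $[0,1]$.

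If $\alpha<1$, concavity gives $D^*=0$. If $\alpha>1$, then $D^*>1$ is the only positive fixed point of $\Phi$, and $\Phi(D)>D$ on $(0,D^*)$.

**Theorem 5** (Exact Ratio). *For every credit rule with $\alpha\neq1$,*
$$\lim_{n\to\infty}\rho_n(w)=1-e^{-1/\gamma}.$$
*Here $\gamma=1$ if $\alpha<1$, and $W/(W-1)<\gamma\le W$ if $\alpha>1$.*

*Proof Sketch.* The dual of (2) bounds the credit of one step from below by the credits of later steps, with coefficients that sum to less than $1$. Iterating this bound gives the guarantee. For the converse, suppose that later steps accept a loss $D$. They can then impose a loss $\Phi(D)$ on a greedy step, so that step accepts a loss $\Phi(D)$. When $\alpha>1$, a negligible loss near the horizon grows to nearly $D^*$ within $O(\log n)$ steps. See Appendices A.2 and A.4. □

Kveton et al. (2025) prove the guarantee $1-e^{-1/\gamma}$ for policies that are assumed to be $\gamma$-approximately greedy. Theorem 5 derives an effective $\gamma$ from the update rule and shows that it is tight.

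### 4.2 Non-Increasing Rules

Discounting and truncation produce rules with $w_0\ge w_1\ge\cdots$. For such a rule, if $d_t$ is the first non-zero entry of $d$, then
$$L_t(d)-L_0(d)=\sum_{j\ge t}(w_{j-t}-w_j)d_j\ge(1-w_1)d_t.$$
So $w_1<1$ implies $\alpha<1$, and the limiting ratio is $1-1/e$. If $w_1=1$, the same inequality and $d=(1,0,\dots,0)$ give $\alpha=1$, where Theorem 5 does not apply. The next theorem covers both cases.

**Theorem 6** (Sharp Constant). *For every non-increasing credit rule of length $k\le n$,*
$$\rho_n(w)\ge\Big(e+1+\frac{ekW}{n-k+1}\Big)^{-1}.$$
*For every $\eta>0$, there is $C$ such that $\rho_n(\mathbf 1_k)\le 1/(e+1)+\eta$ whenever $k\ge C$ and $n\ge Ck$. Consequently,*
$$\inf_{w\text{ non-increasing}}\ \liminf_{n\to\infty}\rho_n(w)=\frac1{e+1}.$$

*Proof Sketch.* Let $\psi_m$ be the value of following the equilibrium until $m$ steps remain and then acting greedily. With $m$ steps left, the equilibrium earns credit at least at the rate at which this greedy run ends. That rate is at least $(\psi_{m'}-\psi_m)/m'$ for all $m'\ge m$. Taking $m'\approx em$ and summing over $m$ gives $V^*-V\le(e+o(1))V$. The hard instance is built from a coverage function that makes these comparisons nearly tight at many scales. See Appendices A.2 and A.5. □

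## 5 Examples

**Geometric weights.** Let $w_i=\lambda^i$ for $i<k$, with $k\ge2$. Then $L_0=\lambda L_1$ and $\alpha=\lambda$. For $\lambda>1$, the all-ones vector $d$ gives $D^*=W-1$. The three regimes are:

| Weights | Long-horizon ratio |
|---|---|
| $\lambda<1$ | $1-1/e$ |
| $\lambda=1$ | tends to $1/(e+1)$ as $k\to\infty$ |
| $\lambda>1$ | $1-e^{-1/W}<1/k$ |

**Three weights.** Let $w=(1,1/2,b)$ with $b\le1$. Then $\alpha=\max\{1/2,\,b+1/4\}$, so the ratio is $1-1/e$ for $b<3/4$. For $b>3/4$, the vector $d=(2b-1,1)$ attains $D^*=2b-1/2$. The ratio is then $1-\exp\big(-\frac{4-2b}{3+2b}\big)$, which tends to $1-e^{-5/9}\approx0.426$ as $b\downarrow3/4$. So a rule can lose the greedy guarantee even when the immediate gain has strictly the largest weight.

**Discounting any rule.** Replacing $w_i$ by $\lambda^iw_i$, with $0<\lambda<1$, multiplies $\alpha$ by at most $\lambda$. This follows by mapping a feasible $d$ of the new rule to $(\lambda^{j-1}d_j)_j$. In particular, any fixed discount moves a rule with $\alpha=1$ to the limiting ratio $1-1/e$.

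## 6 Related Work

The closest work is Kveton et al. (2025), whose two algorithms are the rules $\mathbf 1_1$ and $\mathbf 1_n$. Prajapat et al. (2024) study unbiased policy gradients for submodular rewards in Markov decision processes. Nemhauser & Wolsey (1978) show that polynomially many value queries cannot beat $1-1/e$. That result does not constrain tabular fixed points, which depend on the entire reward function, but our instance for Theorem 3 borrows their way of hiding the optimum.

Discounted and truncated gradients have been analyzed under mixing assumptions (Baxter & Bartlett, 2001; Johari et al., 2025). These assumptions fail here, because a history never forgets an action. Nota & Thomas (2019) show that a common discounted update need not be a gradient and can converge to a pessimal policy.

Our equilibria are the subgame perfect policies of an agent with a sliding discount function (Lattimore & Hutter, 2011). Kleinberg et al. (2016) bound the cost of such behavior for present-biased agents in graphs. Mirrokni et al. (2012) show that two-step lookahead can be arbitrarily bad in submodular utility games, where separate players revise their strategies. We are not aware of published exact ratios for general credit rules in submodular maximization.

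Our proofs use several known ideas. Supporting a path by the worst equilibrium continuation is due to Abreu (1988), and its finite-horizon form to Benoît & Krishna (1985). The averaging over scales that produces $e$ is the one from online bidding (Chrobak et al., 2008). Making a function submodular by adding a concave function of the cardinality is standard (Iyer & Bilmes, 2012).

## 7 Conclusions

Among fixed finite credit rules, KL-SubPO already has the best long-horizon ratio. A rule matches it when $\alpha<1$ and loses an exactly known amount when $\alpha>1$. Non-increasing rules never fall below $1/(e+1)$ in the limit.

We do not determine the ratio of an individual rule with $\alpha=1$. We also do not analyze convergence to the fixed points, or function approximation. Our hard instances have many actions and contain small perturbations, so $\beta$ may need to be very small before the loss appears.

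# A Proofs

## A.1 Preliminaries

*Proof of Proposition 2.* Define $\tilde C(h,a)$ like $C^\pi(h,a)$, with $f_t$ in place of $\Delta_t$. The $(h,a)$ coordinate of the expectation of (1) is
$$\Pr(h\text{ is reached})\,\pi(a\mid h)\Big(\tilde C(h,a)-\sum_{a'}\pi(a'\mid h)\,\tilde C(h,a')\Big).$$
Every history of size less than $n$ is reached with positive probability. So the expectation vanishes exactly when each $\tilde C(h,\cdot)$ is constant, that is, when
$$\pi(a\mid h)\propto\pi_0(a\mid h)\exp\big(C^\pi(h,a)/\beta-K^\pi(h,a)\big).$$
Here $K^\pi(h,a)$ is the $w$-weighted sum of the expected KL divergences from $\pi_0$ in later steps. The right side depends on $\pi$ only at larger histories, so backward induction gives a unique solution.

Since $\pi_0$ has full support, $K^\pi$ is bounded uniformly in $\pi$. Since $C^\pi$ is continuous in $\pi$, a limit point puts no mass on an action whose credit is not maximal. □

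The next lemma is the concatenation argument of Golovin & Krause (2011). The policies in it may depend on the order of the history, which does not change $V^*$.

**Lemma 7** (Comparison). *If $\pi$ and $\pi'$ agree in the first $n-m$ steps and $n-m\le t\le n$, then $V(\pi')\le\mathbb E_\pi[r(h_t)+m\,g(h_t)]$.*

*Proof.* Run $\pi$ for $t$ steps. Then simulate the last $m$ steps of $\pi'$ from $h_{n-m}$ on the same realization, reusing the observation of any action already taken. This adds at most $m$ actions, each with conditional expected gain at most $g(h_t)$. The same final history arises if we complete $\pi'$ first and then simulate $\pi$. Gains are non-negative, so its expected reward is at least $V(\pi')$. □

## A.2 Guarantees

Fix a $w$-equilibrium $\pi$ and let $V=V(\pi)$. Let $U(h)=\max_aC^\pi(h,a)$ for $|h|<n$, and $U(h)=0$ for $|h|=n$. For $0\le t<n$, let $u_t=\mathbb E_\pi[U(h_t)]$. Then
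$$u_t=\sum_{i\ge0}w_i\,\mathbb E_\pi[\Delta_{t+1+i}],\qquad u_t\ge\mathbb E_\pi[g(h_t)],\qquad\sum_{t<n}u_t\le WV.\tag{3}$$

*Proof of the lower bound in Theorem 5.* The dual of (2) minimizes $D\mu+s$, where $\mu=\sum_\ell\mu_\ell$ and $s=\sum_js_j$, over non-negative variables indexed by $[k-1]$ and subject to
$$z_j:=\sum_{\ell\le j}\mu_\ell w_{j-\ell}+s_j-w_j\ge0.$$
With $\mu_j=s_j=0$ for $j\ge k$, this inequality holds for all $j\ge1$.

We claim that some feasible point has $\mu<1$ and $s=(1-\mu)D^*$. If $\alpha<1$, dualize (2) at $D=1$ without its redundant constraints. This gives $\mu=\alpha$ and $s=0$. If $\alpha>1$, take a dual optimum at $D=D^*$, so that $D^*\mu+s=D^*$. Weak duality at $D=1$ gives $\mu+s\ge\alpha>1$. Hence $(1-\mu)(D^*-1)>0$ and $\mu<1$. In both cases,
$$1-\sum_{j\ge1}z_j=W-\mu W-s=(1-\mu)(W-D^*).$$

At a history $h$ with $|h|\le n-k$, take a greedy action and then follow $\pi$. Let $x_j\in[0,g(h)]$ be the expected gain of the $j$-th step after the greedy one, and let $h^\ell$ be the history $\ell$ steps after $h$. Then $\mathbb E[U(h^\ell)]=\sum_iw_ix_{\ell+i}$, and therefore
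$$\sum_{j\ge1}w_jx_j=\sum_\ell\mu_\ell\,\mathbb E[U(h^\ell)]+\sum_j(s_j-z_j)x_j.$$
Since $U(h)\ge g(h)+\sum_{j\ge1}w_jx_j$, we get
$$U(h)\ge(1-\mu)(W-D^*)\,g(h)+\sum_\ell\mu_\ell\,\mathbb E[U(h^\ell)].\tag{4}$$

Fix $J\ge1$ and $t\le n-Jk$, and let $X_t=V^*-\mathbb E_\pi[r(h_t)]$. Apply (4) recursively to depth $J$ from $h_t$, and drop the remaining $U$ terms. This bounds $u_t$ from below by a non-negative combination of terms $\mathbb E[g(h')]$ with total weight $(1-\mu^J)(W-D^*)$. Each $h'$ extends $h_t$ by a fixed number of steps, at most $Jk$, of some policy. Lemma 7 with $m=n$, together with (3), gives
$$n\,\mathbb E[g(h')]\ge V^*-\mathbb E[r(h')]\ge X_t-Jk\,u_t.$$
After rearranging,
$$u_t\ge\frac{(1-\mu^J)(W-D^*)}{n+JkW}\,X_t.$$

We may assume that $X_n>0$. Because $X_t$ is non-increasing, (3) gives $u_t/X_t\le\sum_iw_i\log(X_{t+i}/X_{t+i+1})$. Summing over $t$ yields
$$\log\frac{V^*}{V^*-V}\ge\frac{1-\mu^J}{\gamma}\cdot\frac{n-Jk}{n+JkW}.$$
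Let $n\to\infty$ and then $J\to\infty$. □

*Proof of the lower bound in Theorem 6.* Let $|h|=n-m$ with $m\ge1$, and define $x_j$ and $h^1$ as above. Since $w$ is non-increasing and $x_j\le g(h)$,
$$U(h)-\mathbb E[U(h^1)]\ge g(h)-\sum_{j=1}^{m-1}(w_{j-1}-w_j)x_j\ge w_{m-1}\,g(h).\tag{5}$$

Let $\pi^m$ follow $\pi$ for $n-m$ steps and then act greedily. Let $\psi_m=V(\pi^m)$ and $g_m=\mathbb E_{\pi^m}[g(h_n)]$. Summing (5) along the greedy steps gives $u_{n-m}\ge Wg_m$ for $m\ge k$. For $m<k$, we have $g_m\le u_t$ for all $t\le n-k$, and so $g_m\le WV/(n-k+1)$. By (3),
$$\sum_{m=0}^{n-1}g_m\le\Big(1+\frac{kW}{n-k+1}\Big)V.\tag{6}$$

Lemma 7 gives $\psi_{m'}\le\psi_m+m'g_m$ for $m\le m'\le n$, and also $V^*\le\psi_m+ng_m$. Define $\Psi(x)=\psi_{\lfloor x\rfloor}$ for $0<x<n$ and $\Psi(x)=V^*$ for $x\ge n$. Then $\Psi(ex)-\Psi(x)\le ex\,g_{\lfloor x\rfloor}$ for $0<x<n$. Since $\psi_0=V$,
$$V^*-V=\int_n^{en}\frac{\Psi(x)}x\,dx-\int_{1/e}^1\frac{\Psi(x)}x\,dx=\int_{1/e}^n\frac{\Psi(ex)-\Psi(x)}x\,dx\le e\sum_{m=0}^{n-1}g_m.$$
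The claim follows from (6). □

## A.3 From Stable Words to Hard Instances

We first build the hard instances in a deterministic model. An *objective* is a function $F$ on multisets over a finite alphabet $E$, with $F(\emptyset)=0$, whose gains are non-negative and do not increase as the multiset grows. A monotone submodular set function that vanishes at $\emptyset$ is an objective in which repeated letters gain $0$. For a word $\sigma$, we define $F(\sigma)$, $\Delta(a\mid\sigma)$, and $g(\sigma)$ through its multiset of letters.

A *continuation* of $\sigma$ is a word of length $n-|\sigma|$. Let $x_1,x_2,\dots$ be its gains when appended to $\sigma$, padded with zeros. Let $\sigma_j$ be $\sigma$ followed by the first $j$ letters of the continuation. The *credit at $\sigma_j$* is $\sum_{i\ge0}w_ix_{j+1+i}$.

Fix $\varepsilon>0$. We make three definitions by backward induction on $|\sigma|$:

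- For $|\sigma|<n$, let $P(\sigma)=\max_{a\in E}\{\Delta(a\mid\sigma)+Q(\sigma a)\}$.
- A continuation of $\sigma$ is *stable* if its credit at $\sigma_j$ is at least $P(\sigma_j)-\varepsilon$ for all $0\le j<n-|\sigma|$.
- Let $Q(\sigma)$ be the minimum of $\sum_{i\ge1}w_ix_i$ over stable continuations of $\sigma$.

A stable continuation always exists: take a letter $a$ that attains $P(\sigma)$, and then a continuation that attains $Q(\sigma a)$. Its credit at $\sigma$ is $P(\sigma)$, so
$$P(\sigma)\le\text{the largest credit at }\sigma\text{ of any continuation.}\tag{7}$$
Suffixes of stable continuations are stable. None of these notions depends on the order of the letters in $\sigma$.

**Lemma 8** (Padding). *Let $b$ map sets of size at most $m$ to $[0,m]$, with $b(\emptyset)=0$. Define $\hat b(S)=b(S)+m|S|(2m+2-|S|)$ for $|S|\le m$, and $\hat b(S)=m(m+1)^2$ otherwise. Then $\hat b$ is monotone and submodular.*

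*Proof.* Adding an element to a set of size $j\le m$ raises $\hat b$ by an amount in $[2m(m-j),\,2m(m-j+1)]$. For larger sets, the amount is $0$. □

**Lemma 9** (Realization). *Let $\sigma^*$ be a stable continuation of the empty word. There is an adaptive submodular instance with $V^*\ge\max_{|\sigma|=n}F(\sigma)$ in which every $w$-equilibrium has value at most $F(\sigma^*)+2\varepsilon(n+1)^3$.*

*Proof.* The actions are triples in $E\times\mathbb Z_M\times[n]$, consisting of a letter, a code, and a copy index. Their observations are independent and uniform on $\mathbb Z_M$. A pair $(a,y)\in h$ *signs* $h$ if the code of $a$ equals the sum of the other observations in $h$.

We assign to each history $h$ with $|h|\le n$ a *count* $b(h)\le|h|$ and a *plan*, which is a stable continuation of its letters:

- The empty history has plan $\sigma^*$ and count $0$.
- Suppose that exactly one pair $(a,y)$ signs $h$, and that the letter of $a$ begins the plan of $h'=h\setminus\{(a,y)\}$. Then $h$ inherits the rest of that plan, and $b(h)=b(h')+1$.
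- Otherwise $h$ is *reset*: its plan attains $Q$, and $b(h)=0$.

Let $r(h)=F(h)+2\varepsilon\hat b(h)$, with $\hat b$ from Lemma 8 for $m=n$. The increment of $r$ from any fixed pair is non-negative and non-increasing in $h$. Since observations are independent, the instance is adaptive submodular. The bound on $V^*$ follows from $r\ge F$.

Call an action *obedient* at $h$ if its letter begins the plan of $h$ and its code is the sum of the observations in $h$. An unused obedient action exists whenever $|h|<n$. After any action, an older pair signs the new history with probability at most $n/M$. Outside this event, an obedient action advances the plan and raises the count by $1$, and any other action causes a reset.

We show by backward induction that every equilibrium is obedient at every history. Suppose that this holds at all histories larger than $h$. The padding terms and the later increments of the count contribute an amount $K$ to the credit, which depends only on $|h|$. An obedient action at $h$ then has credit at least $P(h)-\varepsilon+2\varepsilon+K-o(1)$. Any other action has credit at most $P(h)+K+o(1)$. The $o(1)$ terms vanish uniformly as $M\to\infty$, because the rewards in the first $n$ steps are bounded independently of $M$. So for large $M$, only obedient actions are maximizers.

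An obedient policy spells $\sigma^*$ with probability at least $1-n^2/M$. Its value is therefore at most $F(\sigma^*)+2\varepsilon n(n+1)^2+o(1)$. □

## A.4 Hard Instances for Theorems 3 and 5

*Proof of Theorem 3.* Use two letters, a good one and a decoy. For a word with $x$ good letters and $y$ decoys, let
$$F=1-\Big(1-\frac{(x-k)_+}n\Big)_+\Big(1-\frac1n\Big)^{y+\min\{x,k\}}.$$
The decoy gains $(1-F)/n$. The good letter gains $(1-1/n)^{y+\min\{x,k\}}/n$ if $x<n+k$, and $0$ otherwise. So $F$ is an objective.

After a word of decoys, all continuations have the same first $k$ gains. By (7), the word of $n$ decoys is stable. Its value is $1-(1-1/n)^n$, while $n$ good letters have value at least $1-k/n$. Apply Lemma 9 and let $\varepsilon\to0$. □

*Proof of the upper bound in Theorem 5.* The case $\alpha<1$ follows from Theorem 3. Let $\alpha>1$, and fix $\eta>0$ with $\kappa:=1/\gamma+\eta\le1$.

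Let $D_0=\varepsilon=n^{-4}$ and $D_{j+1}=\Phi(D_j)$, and let $d^j$ attain $\Phi(D_j)$. The sequence grows by the factor $\alpha$ until it exceeds $1$, and it increases to $D^*$. So $D_J\ge D^*-\eta W/2$ for some positive $J=O(\log n)$.

The alphabet has one decoy, and one good letter of each *size* in $\{1\}\cup\{1-d^j_i:j<J,\ i\in[k-1]\}$. For a word with $y$ decoys and good letters of total size $x$, let
$$F=1-(1-x/n)_+(1-\kappa/n)^y.$$
This is an objective whose best word has value $1$. For $|\sigma|<n$, we have $g(\sigma)=(1-\kappa/n)^y/n$, and a good letter of size $s$ gains $s\,g(\sigma)$. We claim that for $0\le j\le J$,
$$P(\sigma)-\varepsilon\le(W-D_j)\,g(\sigma)\quad\text{whenever }|\sigma|<n-2jk.\tag{8}$$

For $j=0$, this follows from (7) and $g\le1$. Assume (8) for $j$, let $|\sigma|<n-2(j+1)k$, and let $a$ be any letter. Continue $\sigma a$ with good letters of sizes $1-d^j_1,\dots,1-d^j_{k-1},1,1,\dots$. For $t\in[k-1]$, the credit just before the $t$-th of these letters is
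$$(W-L_t(d^j))\,g(\sigma a)\ge(W-D_j)\,g(\sigma a).$$
All later credits are the largest possible. By (7) and (8), this continuation is stable. Hence $Q(\sigma a)\le(W-1-D_{j+1})\,g(\sigma)$, where we use $D_{j+1}\le W-1$ and $g(\sigma a)\le g(\sigma)$. Adding $\Delta(a\mid\sigma)\le g(\sigma)$ proves (8) for $j+1$.

Let $\sigma^*$ consist of $n-2Jk$ decoys followed by good letters of size $1$. At a prefix $\sigma$ that precedes a decoy, the credit is at least $W\kappa(1-1/n)^kg(\sigma)$. For large $n$, this is at least $(W-D_J)\,g(\sigma)$. The other credits are the largest possible, so $\sigma^*$ is stable. Its value is at most $1-(1-\kappa/n)^n+2Jk/n$. Lemma 9 gives $\limsup_n\rho_n(w)\le1-e^{-\kappa}$, and we let $\eta\to0$. □

## A.5 Hard Instances for Theorem 6

We first construct a sequence of small value whose gains always exceed the rate at which a greedy run would end.

**Lemma 10** (Slow Sequence). *For every $\eta>0$, there are an integer-valued monotone submodular function $f$ on a finite set $E_0$ with $f(\emptyset)=0$, integers $1\le T\le p-2$, distinct elements $a_1,\dots,a_T$, and integers $v_0,\dots,v_T\ge0$ with the following properties. Write $S_t=\{a_1,\dots,a_t\}$, and let $g_f$ denote the largest gain under $f$.*

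1. *Any $p-t-2$ greedy steps from $S_t$ end at a set with $g_f\le v_t$.*
2. *$f(S_s)-f(S_{s-1})>v_t$ for all $s\in[T]$ and $t\le s$.*
3. *$f(S_T)+(p-T)\,g_f(S_T)<\big(\frac1{e+1}+\eta\big)\max_{|S|\le p}f(S)$.*

*Proof.* Take integers $J>\ell\ge1$. Let $\lambda=1+1/\ell$, and define
$$m_j=\ell^{J+\ell}\lambda^j\quad(0\le j\le J+\ell),\qquad\tau_j=\ell/m_{j+\ell}\quad(0\le j\le J).$$
The $m_j$ are integers, and $\tau_{j-1}-\tau_j=1/m_{j+\ell}$. Let $p=m_J+2$ and $T=m_J-m_\ell$. For $0\le t\le T$, let $j(t)$ be the largest $j$ with $m_j\le m_J-t$.

**Construction.** The elements are subsets of a union of disjoint intervals $I_0,\dots,I_J$, and $f$ is the covered length. The intervals $I_1,\dots,I_J$ have length $1$. The elements $a_1,\dots,a_T$ partition $I_0$, and $a_t$ has length $\lambda\tau_{j(t)}$. Each $j\in\{\ell,\dots,J-1\}$ equals $j(t)$ for exactly $m_j/\ell$ values of $t\in[T]$. So $I_0$ has length $B=(J-\ell)\lambda^{1-\ell}$.

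For each $j\in\{\ell,\dots,J\}$, we add elements $A_{j,1},\dots,A_{j,m_j}$. For each $i\in[j]$, cut $I_i$ into $m_{j,i}=\min\{m_{i+\ell},m_j\}$ equal pieces, and put the $s$-th piece in $A_{j,s}$. Also put $I_0$ in $A_{j,1}$.

For $0\le z\le J$, the length of $A_{j,s}$ inside $I_{z+1}\cup\dots\cup I_J$ is at most
$$\sum_{i=z+1}^j\frac1{m_{j,i}}\le\tau_z.\tag{9}$$
Indeed, if $z\le j-\ell$, the sum is exactly $(\tau_z-\tau_{j-\ell})+\ell/m_j=\tau_z$. If $0\le j-z<\ell$, it is $(j-z)\lambda^{-(j-z)}/m_z\le\ell\lambda^{-\ell}/m_z=\tau_z$, because $i\lambda^{-i}$ is non-decreasing on $\{0,\dots,\ell\}$. If $z>j$, the sum is empty.

**Greedy runs.** We show that $A_{j,1},\dots,A_{j,m_j}$ is a greedy sequence from any $S_t$. Its first element gains $\tau_0$ plus the uncovered part of $I_0$, which is maximal by (9). Before step $s\ge2$, the interval $I_0$ and all $I_i$ with $m_{j,i}<s$ are covered. These are $I_0,\dots,I_z$ for some $z\le j-\ell$. So $A_{j,s}$ gains $\tau_z$, which is again maximal. At the end, $I_0,\dots,I_j$ are covered and $g_f\le\tau_j$.

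From $S_t$ we designate the run with $j=j(t)$. It has at most $p-t-2$ steps. Let $v_t$ be the value of $g_f$ at its end. Property 2 holds because $\lambda\tau_{j(s)}>\tau_{j(t)}$ for $s\ge t$.

In Property 3, the left side is at most $B+(m_\ell+2)\tau_0\le B+3\ell$, and the maximum is $B+J$. The ratio $(B+3\ell)/(B+J)$ tends to $1/(1+\lambda^{\ell-1})$ as $J\to\infty$. This tends to $1/(e+1)$ as $\ell\to\infty$. So Property 3 holds for suitable $\ell$ and $J$.

**Ties.** Let $b(S)=i$ if $S=S_t\cup\{A_{j(t),1},\dots,A_{j(t),i}\}$ for some $t$, and $b(S)=0$ otherwise. Add to $f$ a small positive rational multiple of $\hat b$ from Lemma 8, with $m=|E_0|$. After $i$ steps of a designated run, its next element gives $b=i+1$, and any other element gives $b\le i$. So the designated run becomes the only greedy run. Redefine $v_t$ using the perturbed function, which gives Property 1. Properties 2 and 3 are strict and survive the perturbation. All values are rational, so we can scale them to integers. □

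Now let $w=\mathbf 1_k$ with $k\ge2$, so that a credit is a sum of $k$ consecutive gains. Let $G=g_f(\emptyset)$, $R=\lfloor n/p\rfloor$, and $N=kG+2k$. Let $F$ be the sum of $R$ disjoint copies of $f$ and of additive *fillers*. There is one filler letter for each value $x\in\{0,\dots,G\}$. It gains $x$ on each of its first $N$ uses, and $0$ afterwards.

**Canonical continuations.** For a word $\sigma$ with $g=g(\sigma)\ge1$, let $c=c(\sigma)$ be the length of a longest sequence of steps from $\sigma$ that all gain $g$, ignoring the horizon. A *canonical* continuation takes such a sequence and repeats from the new word, until the horizon. It is arbitrary once $g=0$. Its suffixes are canonical.

Any sequence of steps from $\sigma$ has at most $c$ gains equal to $g$, since deleting the other steps does not lower these gains. Gains are integers, so any $j$ steps gain at most
$$j(g-1)+\min\{j,c\}.\tag{10}$$

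Call $\sigma$ *stocked* if every filler of value below $g(\sigma)$ has at least $k$ uses left. From a stocked word, a canonical continuation gains $g$ exactly $c$ times and then $g-1$ at least $k$ times, up to the horizon. So it attains (10) for all $j\le\min\{k,n-|\sigma|\}$. Every word along it is stocked. By (7), it is stable.

**Lemma 11** (Punishment). *Let $\sigma^0$ contain no fillers, with $|\sigma^0|<n$, and let $v\ge0$ be an integer. For an extension $\sigma$ of $\sigma^0$, let $\nu(\sigma)$ count its non-greedy steps after $\sigma^0$. Suppose that $|\sigma|\le n-2k$ for every extension with $\nu(\sigma)<kG$ and $g(\sigma)>v$. Then $P(\sigma^0)\le G+(k-1)v$.*

*Proof.* We show by backward induction that every extension $\sigma$ satisfies
$$Q(\sigma)\le q(\sigma):=(k-1)v+\nu(\sigma).$$
A non-greedy step raises $q$ by $1$ and gains at most $g-1$. So the bound on $Q$ at the one-letter extensions of a word $\sigma'$ implies
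$$P(\sigma')\le g(\sigma')+q(\sigma').\tag{11}$$
At $\sigma'=\sigma^0$, this is the lemma. In the induction step for $\sigma$, we may use (11) at $\sigma$ and at its extensions.

Write $g$ and $q$ for their values at $\sigma$. If $g\le v$ or $\nu(\sigma)\ge kG$, then $Q(\sigma)\le(k-1)g\le q$. Otherwise $|\sigma|\le n-2k$. Moreover, every filler of value below $g$ has at least $2k$ uses left, because each of its earlier uses was non-greedy. Let $c=c(\sigma)$. By (10), we may assume that $q<(k-1)(g-1)+\min\{k-1,c\}$. Let
$$u=1+\big(q-(k-1)(g-1)\big)_+,\qquad i=k-u.$$
Then $1\le u\le\min\{k-1,c\}$ and $0\le q-(u-1)g\le i(g-1)$.

Choose fillers of values $x_1\le\dots\le x_i\le g-1$ with sum $q-(u-1)g$. Play them in this order, and then continue canonically. The fillers change neither $g$ nor $c$, and they leave the word stocked. The first $k-1$ gains sum to $q$, and the $k$-th gain is $g$. It remains to check stability at $\sigma_j$ for $0\le j<i$.

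Let $C_j=x_{j+1}+\dots+x_{j+k}$ be the credit at $\sigma_j$, so that $C_0=g+q$. For $1\le l\le j$, we have $C_l-C_{l-1}=x_{l+k}-x_l$ and $x_{l+k}\in\{g-1,g\}$. There are two cases.

- All these differences are at least $1$. Then $C_j\ge g+q+j\ge P(\sigma_j)$ by (11).
- We have $x_l=x_{l+k}=g-1$ for some $l\le j$. Then all fillers after the $l$-th have value $g-1$, and all $c$ gains of value $g$ lie in positions $i+1,\dots,l+k-1$. So $C_j=k(g-1)+c\ge P(\sigma_j)$ by (7) and (10).

The continuation is stable, and so $Q(\sigma)\le q$. □

*Proof of the upper bound in Theorem 6.* Fix $\eta$ and the function from Lemma 10. Constants in $O(\cdot)$ depend only on $\eta$. Let $k\ge\max\{G,2\}$ and let $n/k$ be large.

The word $\sigma^*$ starts with $T$ rounds, and round $t$ plays $a_t$ in each of the $R$ copies. It ends with a canonical continuation, which is stable and whose first $k$ gains equal $G$.

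Let $\sigma^0$ be a prefix whose next letter is in round $t$, and let $v=\max\{v_{t-1},v_t\}$. Then $|\sigma^0|\le Rt$, and each copy is at $S_{t-1}$ or $S_t$. Consider an extension $\sigma$ with $\nu(\sigma)<kG$ and $g(\sigma)>v$. All its greedy steps gain more than $v$. We count its steps after $\sigma^0$:

- There are fewer than $kG$ non-greedy steps.
- There are at most $GN$ greedy filler steps.
- The copies touched by a non-greedy step receive at most $kG|E_0|$ greedy steps in total.
- Every other copy receives only steps that are greedy for $f$. By Property 1, it receives at most $p-t-1$ of them.

Thus $|\sigma|\le R(p-1)+O(k)\le n-2k$, and Lemma 11 gives $P(\sigma^0)\le G+(k-1)v$. By Property 2, each of the next $k$ gains of $\sigma^*$ is at least $v+1$. Its credit at $\sigma^0$ is therefore at least $k(v+1)\ge G+(k-1)v$. So $\sigma^*$ is stable.

After round $T$, fewer than $R(p-T)+p$ steps remain. Each step in a copy gains at most $g_f(S_T)$, and the fillers gain at most $NG^2$ in total. Hence
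$$F(\sigma^*)\le R\big(f(S_T)+(p-T)\,g_f(S_T)\big)+O(k).$$
The best word has value at least $R\max_{|S|\le p}f(S)$. By Property 3 and Lemma 9 with $\varepsilon\to0$,
$$\rho_n(\mathbf 1_k)\le\frac1{e+1}+\eta+O(k/n).$$
Applying this with $\eta/2$ in place of $\eta$ completes the proof. □
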